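\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{An entropy threshold for local synchronization\\ via impulsive coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For identical nonlinear units with $m$ inputs, coupled through impulses of
period $T$ with normalized gain, the coupling strength $\mu$ needed for local
exponential synchronization is determined exactly. The units are assumed to
have a compact trapping region and a controllable linearization. It is shown
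that a single law, possibly with memory, can synchronize all directed networks
with ${\rm Re}(\lambda_2)\geq\lambda_*$ at a common rate if and only if
$\mu\lambda_*>T\max\{\chi,\,h/m\}$. Here $\chi$ is the largest Lyapunov
exponent and $h$ is the sum of the positive ones, both in the worst case. For
any family of connected graphs with a closed spectral set, the same holds with
$\mu\lambda_*$ replaced by a value of the Green function of that set. Under a
generic transversality condition, the threshold for directed networks is
reached by a static state-dependent gain.
\end{abstract}

\section{Introduction}\label{sec:intro}

Take two copies of an LC tank, each made active by a negative conductance
across the capacitor and a negative resistance in series with the inductor.
With voltage and current as states, and an injected current as input, each
tank is described by
\[
A=\begin{bmatrix}a&-1\\1&a\end{bmatrix},\qquad
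B=\begin{bmatrix}1\\0\end{bmatrix},\qquad a>0\,.
\]
Every $T=\pi/2$ seconds a switch briefly joins the capacitors through a small
resistor. In the limit of short pulses, each closing multiplies the voltage
difference by $w=e^{-\mu\lambda}$, where $\mu$ is the coupling strength and
$\lambda=2$ is the nonzero eigenvalue of the Laplacian. Over two periods the
difference of the states is multiplied by
\[
\left(e^{AT}\begin{bmatrix}w&0\\0&1\end{bmatrix}\right)^{2}=-we^{2aT}I\,.
\]
The tanks therefore synchronize exactly when $\mu\lambda>2aT$. Had the
currents been coupled as well, the condition would have been $\mu\lambda>aT$.
One port has to overcome the \emph{sum} of the growth rates, while two ports
have to overcome only the \emph{largest}. In this circuit a determinant
explains the factor of two. That explanation fails when the units contract
volume, as dissipative chaotic circuits do, or when the coupling has memory.
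We show here that the phenomenon nevertheless persists, and that it yields the
exact synchronization threshold for nonlinear units with any number of ports.

The coupling above was studied by Tuna \cite{tuna23} for linear single-input
units. He observes that the deadbeat gain satisfies $KB=1$, so that $BK$ is a
projection, and derives from this a sufficient bound on $\mu$. Impulsive
synchronization of chaotic systems was studied earlier by Yang and Chua
\cite{yang97}. When all state variables are coupled, the threshold is set by
the largest Lyapunov exponent \cite{fujisaka83}. For any other \emph{given}
coupling it is read off the master stability function \cite{pecora98}, which
usually has to be computed numerically. A scalar signal can synchronize
hyperchaotic units \cite{peng96}, and state-dependent or switched coupling can
outperform constant coupling \cite{nazerian24,jeter26}. Limits on what
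\emph{any} gain can do are known mainly for linear units. You and Xie
\cite{you11} characterize static consensusability of single-input
discrete-time agents through the product of the unstable eigenvalues. Their
condition is relaxed by a dynamic filter in \cite{gu12}, and Riccati designs
for directed graphs are given in \cite{hengster13}. For nonlinear and
time-varying systems, entropy governs the bit rate needed for synchronization
and observation \cite{stojanovski97,matveev19}, and positive Lyapunov
exponents limit stabilization over random channels \cite{diwadkar14,vaidya16}.

To our knowledge, the least coupling strength has not been determined for
nonlinear units with fewer inputs than states. Our main result
(Theorem~\ref{thm:main}) determines it, together with the best convergence
rate, among the causal laws that keep the normalization of \cite{tuna23}. The
criterion compares one number describing the unit with one number describing
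the family of graphs. It holds under the standing assumptions of
Section~\ref{sec:problem}, and the synchronization is local unless the units
are linear. We then give a version for typical trajectories, where the
Kolmogorov--Sinai entropy appears (Theorem~\ref{thm:typical}). Finally we show
that for generic units on directed networks, memory is unnecessary
(Theorem~\ref{thm:static}).

Several of our tools are borrowed. Green functions play a similar role in the
theory of matrix iterations \cite{driscoll98}. Bounding Lyapunov exponents by
subharmonicity in a parameter is Herman's idea \cite{herman83}. Our
construction uses McNaughton's scheduling rule \cite{mcnaughton59} and the
shifted grids of Kolmogorov and Ostrand \cite{ostrand65}.

\section{Problem statement}\label{sec:problem}

The network consists of the units
\begin{equation}\label{eqn:unit}
\dot x_i=f(x_i)+B(x_i)u_i\,,\qquad
z_i=\sum_{j=1}^q\gamma_{ij}(x_j-x_i)\,,\qquad i=1,\ldots,q
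\end{equation}
where $x_i\in\Real^n$, $u_i\in\Real^m$, $\gamma_{ij}\geq0$, and the maps $f$
and $B$ are smooth. The Laplacian $\Gamma$ is defined by
$z=-[\Gamma\otimes I]x$, and its eigenvalues $\lambda_1=0,\lambda_2,\ldots,
\lambda_q$ are ordered by real part. We write $x_i[k]=x_i(kT^-)$ and
$z_i[k]=z_i(kT^-)$. By a \emph{law} we mean a rule
\begin{equation}\label{eqn:law}
u_i=\mu\sum_{k=0}^\infty\delta(t-kT)
\Big(K_kz_i+\sum_{j=0}^kH_{kj}z_i[j]\Big)\,,\qquad K_kB(x_i[k])=I\,.
\end{equation}
The gains $K_k,H_{kj}\in\Real^{m\times n}$ are continuous functions of the
unit's own samples $x_i[0],\ldots,x_i[k]$, and these functions are the same
for all units. The constraint on $K_k$ fixes the scale of $\mu>0$. As in
\cite{tuna23}, an impulse is the limit of short pulses. That is, the jump at
$t=kT$ is obtained by solving, for all $i$ simultaneously,
\[
\frac{dx_i}{d\tau}=B(x_i)\Big(K_kz_i+\sum_{j=0}^kH_{kj}z_i[j]\Big)\,,
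\qquad 0\leq\tau\leq\mu\,.
\]
A law is \emph{$L$-periodic} if it discards its samples and starts anew after
every $L$ impulses. It is \emph{static} if $H_{kj}=0$ and $K_k=K(x_i[k])$.

The graph is known only to belong to a nonempty family $\G$, whose members may
have different sizes $q\geq2$. The \emph{spectral set} of the family is
\[
E=\{0\}\cup\{e^{-\mu\lambda}:\ \lambda\neq0\mbox{ is an eigenvalue of some }
\Gamma\in\G\}\,.
\]
Let $\phi$ be the time-$T$ map of $\dot x=f(x)$. Along the orbit of a point
$x$ we write $F_k=D\phi(\phi^k(x))$ and $B_k=B(\phi^k(x))$. Each $F_k$ is
invertible.

\medskip
\noindent{\bf Standing assumptions.}
\begin{enumerate}
\item[(A1)] There is a nonempty compact set $X$, near which $\phi$ is defined,
with $\phi(X)\subset{\rm int}\,X$. The matrix $B(x)$ has rank $m$ on $X$.
\item[(A2)] For some $\nu$, the matrix
$[F_{\nu-1}\cdots F_0B_0\ \ F_{\nu-1}\cdots F_1B_1\ \cdots\
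F_{\nu-1}B_{\nu-1}]$ has rank $n$ for all $x\in X$.
\item[(A3)] Every graph in $\G$ has a spanning tree, and $E$ is closed.
\end{enumerate}
By (A3), $E$ is a compact subset of the open unit disc, symmetric about the
real axis. Gains need only be defined near $X$. We measure disagreement by
$y=(x_2-x_1,\ldots,x_q-x_1)$.

\begin{definition}
A law \emph{synchronizes $\G$ at rate $\alpha>0$} if for each $\Gamma\in\G$
there are $C,\,\delta_0>0$ such that
$\|y[k]\|\leq Ce^{-\alpha kT}\|y[0]\|$ for all $k$, whenever $x_1[0]\in X$ and
$\|y[0]\|\leq\delta_0$. The family is \emph{synchronizable} if this holds for
some law and some $\alpha>0$.
\end{definition}

Our goal is to decide when $\G$ is synchronizable. The next section introduces
the two numbers that settle this, along with three lemmas.

\section{Preliminaries}

Let $\sigma_1\geq\cdots\geq\sigma_n$ denote singular values and $\wedge^dM$
the $d$th compound of a matrix $M$, so that
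$\|\wedge^dM\|=\sigma_1\cdots\sigma_d$. For $\alpha\geq0$ define
\[
a_i(x,k)=\ln^+\big(e^{\alpha kT}\sigma_i(D\phi^k(x))\big)\,,\qquad
b_k(x)=\max\Big\{a_1(x,k),\ \frac1m\sum_{i=1}^na_i(x,k)\Big\}
\]
and
\[
\theta(\alpha)=\lim_{k\to\infty}\frac1{kT}\max_{x\in X}b_k(x)\,.
\]
The limit exists because $\max_Xa_1$ and $\max_X\sum_ia_i$ are subadditive in
$k$. In particular $\theta(0)=\max\{\chi,\,h/m\}$, where
\[
\chi=\lim_{k\to\infty}\max_{x\in X}\frac{\ln^+\|D\phi^k(x)\|}{kT}\,,\qquad
h=\lim_{k\to\infty}\max_{x\in X}\sum_{i=1}^n
\frac{\ln^+\sigma_i(D\phi^k(x))}{kT}\,.
\]
The second expression is the formula for restoration entropy in
\cite{matveev19}, in natural units. The function $\theta$ is Lipschitz, and
$\theta(\alpha)\geq\theta(0)+\alpha/m$ whenever $\theta(0)>0$. Both facts
follow from the corresponding facts about $b_k$.

The number attached to the graphs is $g(E)>0$, the value at the point $1$ of
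the Green function of the unbounded component of $\Complex\setminus E$, with
pole at infinity. We set $g(E)=\infty$ if $E$ has zero logarithmic capacity.
For $0<r<1$ we have the classical values
\begin{equation}\label{eqn:green}
g(\{|w|\leq r\})=\ln(1/r)\,,\qquad g([0,\,r])={\rm arccosh}(2/r-1)\,.
\end{equation}

\begin{lemma}\label{lem:green}
The following hold.
\begin{enumerate}
\item[(a)] If $E'\subset E$ is compact with positive capacity and $p$ is a
polynomial of degree at most $d$, then $|p(1)|\leq e^{dg(E')}\max_{E'}|p|$.
\item[(b)] If $0<\beta<g(E)$, there are $c\geq1$ and real polynomials
$p_0,p_1,\ldots$ with $\deg p_d\leq d$, $p_d(1)=1$, and
$\max_E|p_d|\leq ce^{-\beta d}$.
\item[(c)] If $g(E)<\infty$ and the compact sets
$E_1\subset E_2\subset\cdots\subset E$ cover $E\setminus\{0\}$, then
$g(E_j)\to g(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Bernstein's lemma \cite[Thm.~5.5.7]{ransford95}. By the same
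theorem, if $E$ has positive capacity then its Fekete polynomials $\pi_d$
satisfy $(|\pi_d(1)|/\max_E|\pi_d|)^{1/d}\to e^{g(E)}$. This remains true for
infinite $E$ of zero capacity, since $\pi_d$ is monic with zeros in $E$ and
$(\max_E|\pi_d|)^{1/d}\to0$ \cite[\S5.5]{ransford95}. For finite $E$ there is
a polynomial that vanishes on $E$ but not at $1$. In all cases we obtain $p$
of some degree $d_0\geq1$ with $p(1)=1$ and $\max_E|p|\leq e^{-\beta d_0}$. By
the symmetry of $E$ we may replace the coefficients by their real parts. Then
$p_d=p^{\lfloor d/d_0\rfloor}$ proves (b).

For (c), note that ${\rm cap}\,E_j\to{\rm cap}\,E$
\cite[Thm.~5.1.3]{ransford95}. The Green function of $E_j$ minus that of $E$
is nonnegative and harmonic on the unbounded component of
$\Complex\setminus E$, infinity included. Its value at infinity is
$\ln({\rm cap}\,E/{\rm cap}\,E_j)\to0$. By Harnack's inequality its value at
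$1$ tends to zero too.
\end{proof}

Given a law and $x\in X$, evaluate the gains along the orbit of $x$. Let
$G_{kk}=K_k+H_{kk}$, and $G_{kj}=H_{kj}$ for $j<k$. Any continuous choice of
the $G_{kj}$ comes from a law: take for $K_k$ the pseudoinverse of $B(x_i[k])$
and adjust $H_{kk}$. Define matrices $\Phi_k(x,w)$, polynomial in $w$, by
\begin{equation}\label{eqn:Phi}
\Phi_0=I\,,\qquad
\Phi_{k+1}=F_k\Big(\Phi_k-(1-w)B_k\sum_{j=0}^kG_{kj}\Phi_j\Big)\,.
\end{equation}
Whatever the law, $\Phi_k(x,1)=D\phi^k(x)$. Since $e^{-\mu\Gamma}\one=\one$,
the matrix $e^{-\mu\Gamma}$ induces a map $W$ on the differences from the
first coordinate. Its eigenvalues are
$e^{-\mu\lambda_2},\ldots,e^{-\mu\lambda_q}$. If $\Phi_k=\sum_lw^lM_l$, we
write $\Phi_k(x,W)=\sum_lW^l\otimes M_l$.

\begin{lemma}\label{lem:lin}
Fix a law, a graph, and $k$. As $y[0]\to0$, uniformly in $x=x_1[0]\in X$,
\[
x_i[k]=\phi^k(x)+O(\|y[0]\|)\,,\qquad y[k]=\Phi_k(x,W)y[0]+o(\|y[0]\|)\,.
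\]
Moreover, $\wedge^d\Phi_k(x,w)$ has degree at most $k\min\{d,m\}$ in $w$.
\end{lemma}

\begin{proof}
Let $\xi$ collect the deviations of the units from the orbit of $x$. Then
$z=-[\Gamma\otimes I]\xi$, and the first estimate follows by induction and
Gronwall's inequality. By uniform continuity, replacing $B(x_i)$ and the gains
by their values on the orbit causes errors $o(\|y[0]\|)$. After this
replacement, $\xi(\tau)=\xi[k]+[I\otimes B_k]v(\tau)$ during the $k$th
impulse. Thanks to $K_kB_k=I$,
\[
\frac{dv}{d\tau}=-[\Gamma\otimes I](v+\zeta)\,,\qquad v(0)=0\,,\qquad
\zeta=\sum_{j=0}^k[I\otimes G_{kj}]\xi[j]\,.
\]
Hence $v(\mu)=-[(I-e^{-\mu\Gamma})\otimes I]\zeta$. Applying $I\otimes F_k$
and passing to differences gives \eqref{eqn:Phi} with $W$ in place of $w$.

The map from the stack $(\Phi_0,\ldots,\Phi_j)$ to the stack
$(\Phi_0,\ldots,\Phi_{j+1})$ is left multiplication by a matrix $M+wN$ with
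${\rm rank}\,N\leq m$. The $d\times d$ minors of such a matrix have degree at
most $\min\{d,m\}$. The last claim follows by the Cauchy--Binet formula.
\end{proof}

\begin{lemma}\label{lem:period}
An $L$-periodic law synchronizes $\G$ at rate $\alpha$ if
\begin{equation}\label{eqn:contract}
\max_{w\in E}\|\Phi_L(x,w)\|\leq\tfrac12e^{-\alpha LT}
\end{equation}
for all $x\in X$.
\end{lemma}

\begin{proof}
Fix $\Gamma\in\G$. In a suitable complex basis $W$ is triangular with
arbitrarily small off-diagonal entries. The coefficients of $\Phi_L$ are
bounded on $X$. Hence there is a norm in which
$\|\Phi_L(x,W)\|\leq\frac34e^{-\alpha LT}$ for all $x\in X$. By
Lemma~\ref{lem:lin} and (A1), if $y[0]$ is small then
$\|y[L]\|\leq e^{-\alpha LT}\|y[0]\|$ in this norm and $x_1[L]\in X$. The
argument can thus be repeated in every period. Lemma~\ref{lem:lin} also bounds
the samples within a period.
\end{proof}

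\section{Main result}

We can now state the criterion.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). The family $\G$ is synchronizable if and only if
\begin{equation}\label{eqn:main}
T\max\{\chi,\,h/m\}<g(E)\,.
\end{equation}
More precisely, let $\alpha>0$. If $T\theta(\alpha)<g(E)$, some periodic law
synchronizes $\G$ at rate $\alpha$. If $T\theta(\alpha)>g(E)$, no law does.
\end{theorem}

Before the proof, let us see what this says about the two most common
families.

\begin{theorem}\label{thm:families}
Assume (A1)--(A2) and let $\lambda_*>0$. The family of all directed graphs
with ${\rm Re}(\lambda_2)\geq\lambda_*$ is synchronizable if and only if
\begin{equation}\label{eqn:directed}
\mu\lambda_*>T\max\{\chi,\,h/m\}\,.
\end{equation}
The family of all undirected graphs with $\lambda_2\geq\lambda_*$ is
synchronizable if and only if
\begin{equation}\label{eqn:undirected}
\mu\lambda_*>2\ln\cosh\Big(\frac T2\max\{\chi,\,h/m\}\Big)\,.
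\end{equation}
\end{theorem}

\begin{proof}
Let $r=e^{-\mu\lambda_*}$. Two-node graphs show that $E=[0,\,r]$ in the
undirected case. In the directed case, take any $\lambda$ with
${\rm Re}(\lambda)\geq\lambda_*$. Let $Z$ be the cyclic shift on $\Real^q$ and
set $\Gamma=c_1(I-\one\one^\top/q)+c_2(I-Z)$ with
\[
c_1={\rm Re}(\lambda)-|{\rm Im}(\lambda)|\tan(\pi/q)\,,\qquad
c_2=|{\rm Im}(\lambda)|/\sin(2\pi/q)\,.
\]
For large $q$ this is a Laplacian. It has $\lambda$ as an eigenvalue, and
${\rm Re}(\lambda_2)={\rm Re}(\lambda)$. Hence $E=\{|w|\leq r\}$. Both claims
now follow from \eqref{eqn:green} and \eqref{eqn:main}.
\end{proof}

The constructive half of Theorem~\ref{thm:main} rests on the next lemma. The
idea is to spend almost all impulses on computing, through the network,
polynomials in $w$ along the expanding directions. A deadbeat step of $\nu$
impulses then applies the result and cancels the side effects of the
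computation. We call a set of constant matrices $G_{kj}$, $0\leq j\leq k<L$, a
\emph{plan}.

\begin{lemma}\label{lem:plan}
Let $\alpha\geq0$ and $0<\beta<g(E)$. For all large $L$ the following holds.
For each $x\in X$ with $b_L(x)\leq\beta L$, there is a plan that satisfies
\eqref{eqn:contract} on a neighborhood of $x$.
\end{lemma}

\begin{proof}
Fix $\beta'\in(\beta,\,g(E))$, and take $c$ and $p_d$ from
Lemma~\ref{lem:green}(b) for $\beta'$. Set
$d_i=\lceil(a_i(x,L)+\ln4c)/\beta'\rceil$ and $\ell=L-\nu$. Since
$b_L(x)\leq\beta L$, for $L$ beyond a bound independent of $x$ we have
\begin{equation}\label{eqn:budget}
\max_id_i\leq\ell\,,\qquad\sum_id_i\leq m\ell\,.
\end{equation}
Let $v_1,\ldots,v_n$ be orthonormal right singular vectors of $D\phi^L(x)$. We
will arrange that
\begin{equation}\label{eqn:target}
\Phi_L(x,w)=D\phi^L(x)\sum_{i=1}^np_{d_i}(w)v_iv_i^\top\,.
\end{equation}
On $E$ the norm of this matrix is
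$\max_i\sigma_i|p_{d_i}(w)|\leq\frac14e^{-\alpha LT}$, so the lemma will follow
by continuity.

Write $s=1-w$ and $U_k=\sum_jG_{kj}\Phi_j$. Let $\V_k$ be the real span of the
rows of $\Phi_0,\ldots,\Phi_k$, viewed as polynomial row vectors. By choosing
the $G_{kj}$ we can make the $m$ rows of $U_k$ arbitrary elements of $\V_k$.
Since $sB_kU_k=\Phi_k-F_k^{-1}\Phi_{k+1}$ and $B_k$ has a left inverse, the
rows of $sU_k$ then lie in $\V_{k+1}$. So each impulse lets us multiply $m$
available rows by $s$.

Fill a table with $m$ rows and columns $0,\ldots,\ell-1$, row after row, with
$d_1$ copies of the index $1$, then $d_2$ copies of $2$, and so on. By
\eqref{eqn:budget} all copies fit and no column contains an index twice. For
$k<\ell$ define $U_k$ from column $k$. A cell holding an index $i$ that occurs
$j$ times in earlier columns gives the row $s^jv_i^\top$, and an empty cell
gives a zero row. These rows lie in $\V_k$ by induction, because $\V_0$
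contains all constant rows. In the end $s^jv_i^\top\in\V_\ell$ for all $i$ and
$0\leq j\leq d_i$.

Since $p_{d_i}(1)=1$, the right side of \eqref{eqn:target} has the form
$D\phi^L(x)-sR$, where the rows of $R$ lie in $\V_\ell$. On the other hand,
\eqref{eqn:Phi} gives $\Phi_L=D\phi^L(x)-s\sum_{k<L}C_kU_k$ with
$C_k=F_{L-1}\cdots F_kB_k$. It remains to solve
\[
\sum_{k=\ell}^{L-1}C_kU_k=R-\sum_{k=0}^{\ell-1}C_kU_k\,.
\]
The rows on the right lie in $\V_\ell$, and $[C_\ell\ \cdots\ C_{L-1}]$ has a
right inverse by (A2). Hence there is a solution $U_\ell,\ldots,U_{L-1}$ with
rows in $\V_\ell$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
\emph{Necessity.} Suppose a law synchronizes $\G$ at rate $\alpha$. We show
$T\theta(\alpha)\leq g(E)$, and may assume $g(E)<\infty$. Fix $\Gamma\in\G$.
Letting $y[0]\to0$ in Lemma~\ref{lem:lin} gives
$\|\Phi_k(x,W)\|\leq Ce^{-\alpha kT}$ for all $k$ and $x\in X$. If $Wv=wv$
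then $\Phi_k(x,W)(v\otimes\xi)=v\otimes\Phi_k(x,w)\xi$, so $\Phi_k(x,w)$ obeys
the same bound. Consequently the increasing compact sets
\[
E_j=\{w\in E:\ \|\Phi_k(x,w)\|\leq je^{-\alpha kT}\mbox{ for all }k
\mbox{ and }x\in X\}
\]
cover $E\setminus\{0\}$, and $g(E_j)\to g(E)$ by Lemma~\ref{lem:green}(c).

Take $j$ large and apply Lemma~\ref{lem:green}(a) on $E_j$ to the polynomials
$\omega_1^\top(\wedge^d\Phi_k)\omega_2$, with $\omega_1,\omega_2$ unit vectors.
The degree bound of Lemma~\ref{lem:lin} and $\Phi_k(x,1)=D\phi^k(x)$ yield
\[
\sum_{i=1}^d\ln\big(e^{\alpha kT}\sigma_i(D\phi^k(x))\big)
\leq k\min\{d,m\}\,g(E_j)+d\ln j\,.
\]
Use this with $d=1$, and with $d$ equal to the number of positive $a_i(x,k)$.
We obtain $b_k(x)\leq kg(E_j)+n\ln j$. Now let $k\to\infty$ and then
$j\to\infty$.

\emph{Sufficiency.} Let $T\theta(\alpha)<\beta<g(E)$. For large $L$,
Lemma~\ref{lem:plan} applies at every point of $X$. By compactness, finitely
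many plans suffice, each satisfying \eqref{eqn:contract} on an open set that
we call its domain. Let $D\geq1$ bound $e^{\alpha LT}\|\Phi_L\|$ on
$X\times E$ for all these plans and all their multiples by factors in
$[0,\,1]$.

Nearby units must use nearly the same gains, so the choice of plan has to be
made continuous. We build a law of period $ML$, consisting of blocks
$j=0,\ldots,M-1$ of length $L$. Choose $M$ with $D^n2^{n-M}\leq1/2$. To block
$j$ attach the grid of cubes of side $\varepsilon$ whose walls are the
hyperplanes on which some coordinate lies in $\varepsilon(j/M+\mathbb Z)$.
Take $\varepsilon$ so small that, for every $j$ and every cube $Q$ of the
$j$th grid meeting $X$, the set $\phi^{jL}(Q\cap X)$ lies in the domain of one
plan. Assign that plan to $Q$, and assign the zero plan to the other cubes.
Let
\[
\psi_j(x)=\min\big\{1,\ (3M/\varepsilon)\,{\rm dist}(x,\mbox{walls of grid }j)
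\big\}\,.
\]
A unit whose state at the start of the period is $x$ uses, in block $j$, the
plan of the cube containing $x$ multiplied by $\psi_j(x)$. These gains are
continuous in $x$, because $\psi_j$ vanishes on the walls.

Each coordinate of $x$ is within $\varepsilon/(3M)$ of
$\varepsilon(j/M+\mathbb Z)$ for at most one $j$. Hence $\psi_j(x)=1$ for all
but at most $n$ blocks. Multiplying the bounds for the blocks gives
\[
e^{\alpha MLT}\|\Phi_{ML}(x,w)\|\leq D^n2^{n-M}\leq\tfrac12
\qquad\mbox{on }X\times E\,,
\]
and Lemma~\ref{lem:period} applies.

Finally, \eqref{eqn:main} gives $T\theta(\alpha)<g(E)$ for small $\alpha>0$ by
continuity. Conversely, $T\theta(\alpha)\leq g(E)$ for some $\alpha>0$ implies
\eqref{eqn:main}, since either $\theta(0)=0$ or $\theta(0)<\theta(\alpha)$.
\hfill$\blacksquare$

\begin{remark}
Linear units $\dot x_i=Ax_i+Bu_i$, with $B$ of rank $m$ and $(e^{AT},B)$
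controllable, need no trapping region. Take $X=\{0\}$ and state-independent
gains. Then $y[k]=\Phi_k(0,W)y[0]$ holds exactly for all initial conditions,
and one plan from Lemma~\ref{lem:plan} is the whole law. Thus
Theorems~\ref{thm:main} and \ref{thm:families} hold with global convergence.
Here $\chi$ and $h$ are the maximum and the sum of the positive parts of the
real parts of the eigenvalues of $A$.
\end{remark}

\begin{remark}
Impulses are often modeled as jumps proportional to the samples alone. This
amounts to replacing the constraint in \eqref{eqn:law} by $K_k=0$.
Lemma~\ref{lem:lin} then holds with $I-\mu\Gamma$ in place of
$e^{-\mu\Gamma}$. If the nonzero eigenvalues $\lambda$ of the family form a
compact set, the proof of Theorem~\ref{thm:main} goes through unchanged for
$E=\{1-\mu\lambda\}$, which lies in the half-plane ${\rm Re}(w)<1$. For the
undirected graphs with nonzero spectrum in $[\lambda_*,\,\lambda^*]$ and
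$\theta(0)>0$, the criterion becomes
$\lambda^*/\lambda_*<\coth^2(T\theta(0)/2)$. This is a nonlinear, multi-input
counterpart of the eigenratio conditions in \cite{you11,gu12}.
\end{remark}

Theorem~\ref{thm:main} demands stability along every orbit in $X$. The master
stability function \cite{pecora98} concerns only the linearization along
typical orbits. Let $\eta$ be an ergodic $\phi$-invariant probability measure
on $X$, with Lyapunov exponents $\chi_1\geq\cdots\geq\chi_n$ per unit time.
For an $L$-periodic law this function is
\[
\Lambda(w)=\lim_{j\to\infty}\frac1{jLT}\int\ln\|\Phi_{jL}(x,w)\|\,d\eta(x)\,,
\]
where the limit is also the infimum, by subadditivity.

\begin{theorem}\label{thm:typical}
Assume (A1)--(A3). A periodic law with $\sup_{E\setminus\{0\}}\Lambda<0$
exists if and only if
\[
T\max\Big\{\chi_1^+,\ \frac1m\sum_{i=1}^n\chi_i^+\Big\}<g(E)\,.
\]
\end{theorem}

When $\eta$ is an SRB measure, $\sum_i\chi_i^+$ is its Kolmogorov--Sinai
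entropy per unit time \cite{ledrappier85}. For scalar coupling on directed
networks, the threshold for $\mu\lambda_*/T$ is then exactly that entropy.

\medskip
\begin{proof}
Suppose $\Lambda\leq-\alpha<0$ on $E\setminus\{0\}$. We may assume
$g(E)<\infty$. Along $k=L,2L,4L,\ldots$ the subharmonic functions
$k^{-1}\int\ln\|\wedge^d\Phi_k(x,w)\|\,d\eta$ decrease to a subharmonic
function $u$. It satisfies $u(1)=T(\chi_1+\cdots+\chi_d)$, and
$u\leq-d\alpha T$ on $E\setminus\{0\}$. Lemma~\ref{lem:lin} gives
$u(w)\leq\min\{d,m\}\ln^+|w|+O(1)$. So $u$ minus $\min\{d,m\}$ times the Green
function is subharmonic and bounded above on the unbounded component of
$\Complex\setminus E$. Its upper limit is at most $-d\alpha T$ at every
boundary point other than $0$ and $\infty$. The extended maximum principle
\cite[Thm.~3.6.9]{ransford95} allows such an exceptional set and gives
\[
T(\chi_1+\cdots+\chi_d)\leq\min\{d,m\}\,g(E)-d\alpha T\,.
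\]
The condition follows by taking $d=1$, and $d$ equal to the number of positive
exponents.

Conversely, suppose the condition holds. By Oseledets' theorem, if $\alpha>0$
is small then $b_L/L$ converges $\eta$-almost everywhere to a constant smaller
than some $\beta<g(E)$. The compact set $\{x\in X:b_L(x)\leq\beta L\}$ thus
has measure $1-o(1)$ as $L\to\infty$. Cover it by the domains of finitely many
plans from Lemma~\ref{lem:plan}. Choose finitely many disjoint compact sets,
of total measure $1-o(1)$, each inside one domain. Use the corresponding plan
on each set, and cut it off continuously to zero within disjoint
neighborhoods. Take these neighborhoods so thin that the transition zones
contribute at most $1$ to $\int\ln\|\Phi_L\|\,d\eta$ for all $w\in E$.
Elsewhere $\Phi_L=D\phi^L$, and $\ln\|D\phi^L\|=O(L)$. Therefore
$\Lambda\leq-\alpha+o(1)$ uniformly on $E$.
\end{proof}

\section{Static gains}

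Memory cannot in general be dropped from \eqref{eqn:undirected}. For the tanks
of Section~\ref{sec:intro}, every static law has $\det\Phi_k=(we^{2aT})^k$ and
so needs $\mu\lambda_*>2aT$, whereas \eqref{eqn:undirected} asks only for
$\mu\lambda_*>2\ln\cosh(aT)$. For the directed family the situation is
different.

Given $x\in X$ and a subspace $V_0\subset\Real^n$ of dimension $d\geq1$, let
$V_{k+1}=F_k^{-\top}V_k$, and let $\rho_k$ be the rank of $B_k^\top$ on $V_k$.
Call the step $k$ \emph{deficient} if $\rho_k<\min\{d,m\}$. We say that $B$ is
\emph{transversal} if the number of deficient steps $k<L$ is $o(L)$, uniformly
in $x$ and $V_0$. Taking $d=1$ shows that transversality implies (A2).

\begin{theorem}\label{thm:static}
Assume (A1) and let $B$ be transversal. A static law with smooth gain $K(x)$
that synchronizes all directed graphs with ${\rm Re}(\lambda_2)\geq\lambda_*>0$
at a common rate exists if and only if \eqref{eqn:directed} holds.
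\end{theorem}

We first show that the hypothesis is generic, by an argument in the style of
the embedding theorems \cite{sauer91}. The assumptions on $f$ below hold for
generic vector fields, by the Kupka--Smale theorem and a perturbation at the
equilibria.

\begin{lemma}
Assume (A1). Suppose that $X$ meets only countably many equilibria and closed
orbits. Suppose also that, at each such equilibrium, different sets of equally
many eigenvalues of $Df$ (listed with multiplicity) have different sums. Then,
unless $T$ lies in a certain countable set, $B+\tilde B$ is transversal for
almost every polynomial matrix $\tilde B$ of degree at most $n^2$.
\end{lemma}

\begin{proof}
Exclude the rational multiples of the periods of the closed orbits. Then the
only periodic points of $\phi$ in $X$ are equilibria, and every other orbit
consists of distinct points. Fix $d$ and $n^2+1$ steps. Polynomials of degree
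at most $n^2$ interpolate arbitrary values at $n^2+1$ distinct points. Hence,
where the orbit points at these steps are distinct, the map from
$(x,V_0,\tilde B)$ to the restrictions $B_k^\top|_{V_k}$ of the perturbed
input matrices, written in local frames, is a submersion. The triples for
which all these steps are deficient therefore lie in countably many
submanifolds of codimension at least $n^2+1$. The pair $(x,V_0)$ has only
$n+d(n-d)\leq n^2$ degrees of freedom, so these submanifolds project to a null
set of $\tilde B$. Thus, for almost every $\tilde B$, an orbit that is not an
equilibrium has at most $n^2$ deficient steps.

At an equilibrium write $Df=Q\,{\rm diag}(\kappa_1,\ldots,\kappa_n)Q^{-1}$,
and let $\kappa_J=\sum_{i\in J}\kappa_i$. Exclude the countably many $T$ for
which some $e^{T(\kappa_J-\kappa_{J'})}$, with $J\neq J'$ and $|J|=|J'|$, is a
root of unity. Let $l=\min\{d,m\}$. Let $Y$ consist of $l$ independent vectors
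of $V_0$, and let $B'$ consist of the first $l$ columns of $B+\tilde B$. At a
deficient step,
\[
0=\det(Y^\top e^{-kT\,Df}B')=\sum_{|J|=l}\det(Y^\top Q)_J\,
\det(Q^{-1}B')_J\;e^{-kT\kappa_J}\,.
\]
For almost every $\tilde B$ all the minors $\det(Q^{-1}B')_J$ are nonzero, so
some coefficient of this sum is nonzero. By Vandermonde's determinant the sum
cannot vanish on an arithmetic progression of length $2^n$. By Szemer\'edi's
theorem \cite{szemeredi75}, a subset of $\{0,\ldots,L-1\}$ without such a
progression has $o(L)$ elements.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:static}.}
Necessity is contained in Theorem~\ref{thm:families}. Suppose
\eqref{eqn:directed} holds and let $r=e^{-\mu\lambda_*}$. We use the modified
Riccati map of \cite{sinopoli04}, applied to linear networks in
\cite{you11,hengster13}. For $x\in X$ and $P>0$ let $F=D\phi(x)$, $B=B(x)$,
and
\[
S=F^\top PF\,,\qquad K=(B^\top SB)^{-1}B^\top S\,,\qquad
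\R_x(P)=S-(1-r^2)SBK\,.
\]
Then $KB=I$, and $BK$ is an orthogonal projection for the norm
$\|\xi\|_S^2=\xi^HS\xi$. Hence for $|w|\leq r$
\begin{equation}\label{eqn:lyap}
\|F(I-(1-w)BK)\xi\|_P^2\leq\xi^H\R_x(P)\xi
=r^2\|\xi\|_S^2+(1-r^2)\min_u\|\xi+Bu\|_S^2\,.
\end{equation}
In particular $\R_x$ is monotone and homogeneous, and $r^2S\leq\R_x(P)\leq S$.
Let $\T_x(P)=I+\R_x(P)$ and define the nondecreasing sequence
\[
P_0(x)=I\,,\qquad P_{j+1}(x)=\T_x(P_j(\phi(x)))\,.
\]
The main task is to show that it is bounded on $X$.

\emph{Step 1.} Let $e^{J_k}$ be the factor by which $F_k^\top:V_{k+1}\to V_k$
multiplies $d$-dimensional volume. Uniformly in $x$ and $V_0$,
\[
\sum_{k<L}J_k\leq\ln\|\wedge^dD\phi^L(x)\|\leq\min\{d,m\}(T\theta(0)+o(1))L\,.
\]
Transversality gives $\sum_{k<L}\rho_k\geq\min\{d,m\}(1-o(1))L$. By
\eqref{eqn:directed} we can thus fix $L$ such that
\begin{equation}\label{eqn:volume}
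\sum_{k<L}(J_k+\rho_k\ln r)\leq-1\qquad\mbox{for all }x\in X,\ V_0\neq\{0\}\,.
\end{equation}
For $P\geq I$ let $P'=\T_x\circ\T_{\phi(x)}\circ\cdots\circ
\T_{\phi^{L-1}(x)}(P)$. Let $p_i$ and $p_i'$ be the eigenvalues of $P$ and
$P'$ in decreasing order, put $p_{n+1}=1$, and let $t_i=\ln(p_i'/p_i)$. Since
$r^2S\leq\T_x(P)\leq(1+\|F^{-1}\|^2)S$, each step changes each eigenvalue by a
bounded factor. So the $t_i$ are bounded, uniformly in $x$ and $P$.

\emph{Step 2.} We claim that there is $N>1$ such that, for all $x$, $P$, $d$,
\begin{equation}\label{eqn:gap}
p_d/p_{d+1}\geq N\quad\Longrightarrow\quad t_1+\cdots+t_d\leq-1\,.
\end{equation}
Otherwise there are $d$ and a sequence of violating pairs $(x,P)$ with
$p_d/p_{d+1}\to\infty$. We may assume that $x$ converges, and that the span of
the $d$ leading eigenvectors of $P$ converges to some $V_L$. Let $V_k$, $J_k$,
$\rho_k$ refer to these limits, and let $\omega_k$ be a unit $d$-vector
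representing $V_k$. Say that a sequence of matrices \emph{splits along} $V_k$
if its $d$th eigenvalue ratio tends to infinity and its leading
$d$-dimensional eigenspace tends to $V_k$. Its $d$th compound, divided by its
norm, then tends to $\omega_k\omega_k^\top$.

Consider the single step $\T=\T_{\phi^k(x)}$, applied to a sequence $P\geq I$
that splits along $V_{k+1}$. We have
$\wedge^dS/\|\wedge^dP\|\to e^{2J_k}\omega_k\omega_k^\top$, so $S$ splits
along $V_k$. Write
\[
\T(P)=S^{1/2}MS^{1/2}\,,\qquad M=S^{-1}+I-(1-r^2)\Pi\,,
\]
where $\Pi$ is the orthogonal projection onto the range of $S^{1/2}B$. The
matrices $M$ are bounded and $M\geq r^2I$. If the columns of $Y$ are an
orthonormal basis of $V_k$, then
\[
\wedge^d\T(P)/\|\wedge^dS\|=\det(Y^\top MY)\,\omega_k\omega_k^\top+o(1)\,.
\]
Thus $\T(P)$ also splits along $V_k$.

We now estimate the determinant. Since $S^{-1}$ is bounded and the $d$ leading
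eigenvalues of $S$ tend to infinity, $Y^\top S^{-1}Y\to0$. Let
$\mathcal Z\subset\Real^m$ be a subspace of dimension $\rho_k$ on which the
limit of $Y^\top B$ is injective. For unit $u\in\mathcal Z$, the component of
$Bu$ in the leading eigenspace of $S$ stays away from zero. Because of the
diverging gap, the angle between $S^{1/2}Bu$ and $V_k$ tends to zero,
uniformly in $u$. Hence every limit point of $\Pi$ fixes a
$\rho_k$-dimensional subspace of $V_k$. It follows that every limit point of
$Y^\top MY$ is at most $I$ and has the eigenvalue $r^2$ at least $\rho_k$
times. Therefore
\[
\limsup\,\ln\frac{\|\wedge^d\T(P)\|}{\|\wedge^dP\|}\leq2(J_k+\rho_k\ln r)\,.
\]
Apply this for $k=L-1,\ldots,0$. By \eqref{eqn:volume} we get
$\limsup(t_1+\cdots+t_d)\leq-2$. This contradiction proves \eqref{eqn:gap}.

\emph{Step 3.} For $0<\varepsilon\leq1$, expansion of $e^{\varepsilon t_i}$
and summation by parts give
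\[
{\rm tr}\,(P')^\varepsilon-{\rm tr}\,P^\varepsilon
=\varepsilon\sum_{d=1}^n(p_d^\varepsilon-p_{d+1}^\varepsilon)(t_1+\cdots+t_d)
+O(\varepsilon)+O(\varepsilon^2p_1^\varepsilon)\,,
\]
with constants independent of $x$, $P$, and $\varepsilon$. The weights
$p_d^\varepsilon-p_{d+1}^\varepsilon$ are nonnegative and add up to
$p_1^\varepsilon-1$. For each $d$, either \eqref{eqn:gap} applies or the weight
is at most $\varepsilon p_1^\varepsilon\ln N$. The right side is therefore at
most $-\varepsilon p_1^\varepsilon+O(\varepsilon)+O(\varepsilon^2
p_1^\varepsilon)$. For a fixed small $\varepsilon$ we conclude
\[
{\rm tr}\,(P')^\varepsilon\leq\Big(1-\frac\varepsilon{2n}\Big)
{\rm tr}\,P^\varepsilon+{\rm const}\,.
\]
So the $P_{jL}$ are uniformly bounded. By monotonicity there is $C>1$ with
$I\leq P_j(x)\leq CI$ for all $j$ and $x\in X$.

\emph{Step 4.} If $P_{j+1}\leq(1+\kappa)P_j$ on $X$ for some $\kappa>0$, then
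\[
P_{j+2}\leq I+(1+\kappa)(P_{j+1}-I)\leq\big(1+\kappa(1-1/C)\big)P_{j+1}\,.
\]
Hence $P_{j+1}\leq(1+\frac1{2C})P_j$ for some $j$. For this $j$,
\[
\R_x(P_j(\phi(x)))=P_{j+1}(x)-I\leq\Big(1-\frac1{2C}\Big)P_j(x)\,.
\]
Let $K(x)$ be the gain defined above with $P=P_j(\phi(x))$. It is smooth near
$X$. By \eqref{eqn:lyap}, the resulting static law satisfies
$\|\Phi_k(x,w)\|^2\leq C(1-\frac1{2C})^k$ for $x\in X$ and $|w|\leq r$. A
static law is periodic with any period, so Lemma~\ref{lem:period} completes
the proof. \hfill$\blacksquare$

\section{Conclusion}

Under assumptions (A1)--(A3) we found the exact condition for local
synchronization of a family of networks by normalized impulsive coupling. The
unit enters the condition only through $\max\{\chi,\,h/m\}$, and the graphs
enter only through $g(E)$. In particular, given controllability, the threshold
depends on the number of inputs but not on where they act. The reason is the
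projection property noticed in \cite{tuna23}. It makes each impulse affine in
$w=e^{-\mu\lambda}$, so that an impulse adds at most one to the degree of each
entry of the transition matrix and at most $m$ to the degree of each minor.
These two limits give the two terms of the maximum, and both can be attained.

We have not bounded the size of the gains or, for nonlinear units, the region
of attraction. It also remains open whether memoryless time-varying gains
reach \eqref{eqn:directed} without transversality.

\end{document}
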